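# A $\sqrt m\,\log(m/\epsilon)$ ITERATION BOUND FOR AN INTERIOR-POINT $\ell_2$-PENALTY METHOD ON NONCONVEX PROGRAMS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the square-root iteration bound of linear programming to an interior-point $\ell_2$-penalty method for nonlinear programs with $m$ inequality constraints. The penalty parameter is fixed. The data may be nonconvex and have Lipschitz gradients on a level set on which the penalty function and the constraints are bounded. No constraint qualification or strict complementarity is assumed. If the penalty function satisfies a Łojasiewicz-type error bound there, with constants $\kappa\ge C\ge1$, then the method, with parameters set from the problem constants, reaches accuracy $\epsilon$ with $O((\kappa+\sqrt{C\kappa m})\log(m/\epsilon))$ linear systems and $O(\kappa\log(m/\epsilon))$ first-order evaluations. The error bound holds with $C=2$ for convex programs whose penalty function grows quadratically. For twice continuously differentiable nonconvex programs and a suitable penalty, it holds locally with $C=2$ under second-order sufficiency, even when the multiplier depends on the critical direction. Without an error bound, an $\epsilon$-stationary pair for the penalty function costs $O(\epsilon^{-2}+\sqrt m\,(\epsilon^{-3/2}+\log m))$ linear systems. The main tool is a warm-start theorem that is independent of the conditioning of the constraints.

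**Key words.** nonlinear programming, interior-point method, $\ell_2$-penalty method, degeneracy, warm start, iteration complexity

## 1. Introduction.

Let $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $g:\Re^n\to\Re^p$ be continuously differentiable. Our subject is the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge0,\quad g(x)=0 .$$

Put $G=(-c,g)$, let $J$ be its Jacobian, and let $\mathcal L(x,y)=f(x)+y^\top G(x)$, where $y=(u,v)\in\Re^{m+p}$.

Chen and Goldfarb [4] combined a logarithmic barrier with an exact $\ell_2$-penalty. The penalty places a block $-(\|g(x)\|/r)I$ in the Newton matrix, and leads to global convergence without regularity assumptions. In [5] they added fast local convergence, assuming linear independence of the active gradients, strict complementarity and second-order sufficiency. They also observed that the extra block helps when the constraint Jacobian is nearly singular. Neither analysis bounds the number of linear systems that must be solved.

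For linear programs, $O(\sqrt m\log(m/\epsilon))$ systems suffice regardless of degeneracy [17]. The extension of this bound in [16] rests on convexity and on a self-concordant barrier for the problem. We show that a suitably weighted version of the Chen–Goldfarb block yields a bound of the same form when (P) has neither property.

Fix $r>0$ and a multiplier estimate $\hat y=(\hat u,\hat v)$ with $\hat u\ge0$. Define

$$Y=\{y:\ u\ge0,\ \|y-\hat y\|\le r\},\qquad \Phi(x)=\max_{y\in Y}\mathcal L(x,y).\tag{1.1}$$

The basic choice is $\hat y=0$. It gives the exact penalty function $\Phi=f+rV$, where $V=\|(\max\{-c,0\},g)\|$. We are given $x^0$ and $\eta>0$, and $\Omega$ denotes the connected component of $\{x:\Phi(x)<\Phi(x^0)+\eta\}$ that contains $x^0$.

**Assumption A.** There are constants $\ell>0$ and $\Gamma\ge\eta$ such that the following hold for all $x,x'\in\bar\Omega$ and $y\in Y$.

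A1. $\|\nabla_x\mathcal L(x,y)-\nabla_x\mathcal L(x',y)\|\le\ell\|x-x'\|$ and $r\|J(x)-J(x')\|\le\ell\|x-x'\|$.

A2. $\Phi(x)\ge\Phi(x^0)-\eta$.

A3. $r\|G(x)\|\le\Gamma$ and $\|\nabla_x\mathcal L(x^0,y)\|^2\le\ell\Gamma$.

For example, Assumption A holds if the data are $C^2$, $\Phi$ has bounded level sets and $\eta\ge\Phi(x^0)-\min\Phi$. The constant $\Gamma$ will appear only in logarithms. For $y\in Y$ we measure stationarity by

$$\gamma(x,y)=\Phi(x)-\mathcal L(x,y),\qquad \mathcal R(x,y)=\ell^{-1}\|\nabla_x\mathcal L(x,y)\|^2+\gamma(x,y).\tag{1.2}$$

When $\hat y=0$ we have $\gamma\ge(r-\|y\|)V+u^\top\max\{c,0\}$. A pair with small $\mathcal R$ and $\|y\|\le r/2$ is therefore an approximate KKT pair of (P).

Our error bound, with constants $\kappa\ge C\ge1$ and a reference value $\Phi^*$, is

$$0\le\Phi(x)-\Phi^*\le\frac\kappa\ell\|\nabla_x\mathcal L(x,y)\|^2+C\gamma(x,y).\tag{1.3}$$

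It does not bound the distance from $y$ to the multiplier set.

We prove three results under Assumption A. Throughout, $\nu=2m+2$.

First, if (1.3) holds on $\Omega\times Y$, then Algorithm 4.1, with one parameter chosen from $\kappa/C$, finds a pair with $\mathcal R\le\epsilon\le\eta$ by solving

$$O\Big(\big(\kappa+\sqrt{C\kappa\nu}\big)\ln\frac{\nu\Gamma}\epsilon\Big)\tag{1.4}$$

linear systems (Theorem 4.4).

Second, (1.3) holds with $C=2$ for convex programs on which $\Phi$ grows quadratically, and locally under second-order conditions for nonconvex ones (Propositions 3.3–3.5). Under the usual second-order sufficient condition, with $\hat y$ near the multiplier and $r$ small, the neighborhood is explicit. It does not involve the small singular values of $J$. If only quadratic growth of an exact penalty function is assumed, the rate is the same, but the neighborhood depends on the problem.

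Third, with no error bound, the cost of $\epsilon$-stationarity is $O(\epsilon^{-2}+\sqrt\nu(\epsilon^{-3/2}+\ln\nu))$ systems for fixed $\ell,\eta,\Gamma$ (Theorem 4.3). The leading term is free of $m$.

The worst-case bounds known to us for interior-point methods on general smooth problems are powers of $1/\epsilon$. They include $O(\epsilon^{-2})$ for a first-order method with linear constraints [10], $O(\epsilon^{-7/4})$ for a second-order method with nonconvex constraints and a strictly feasible start [12], and $O(\epsilon^{-2/3})$ for convex programs without self-concordance [11]. An $O(\epsilon^{-2})$ bound for the exact $\ell_2$-penalty with equality constraints is given in [6]. Superlinear results for degenerate problems [9, 18, 19] are asymptotically faster than (1.4). However, their neighborhoods depend on error-bound constants for the multiplier set, and these deteriorate when the constraints are nearly dependent.

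The closest results concern sequential convex approximation of an exact penalty function. This takes $O(\epsilon^{-2})$ subproblems in general [3, 8], and converges linearly under quadratic growth or an error bound [1, 7]. Solving each subproblem afresh by path following multiplies these counts by $\sqrt m$ and a logarithm. In the linearly convergent case this gives $O(\kappa\sqrt m\log^2(m/\epsilon))$ systems, with $\sqrt\kappa$ in place of $\kappa$ if the problem is convex and the outer method is accelerated. For $C=2$, (1.4) saves a logarithm and a factor $\min\{\sqrt\kappa,\sqrt m\}$ over the nonconvex count. When $\kappa\ge m$, it allows only a constant number of systems for each subproblem in the outer bound.

Our outer step is a smoothed form of the step in [7, 8]. Smoothing a maximum by a barrier follows [15], and the analysis of a single Newton step is classical [14, 16]. The new ingredient is Theorem 2.4, which bounds the cost of passing from one linearization of (P) to the next by the length of the primal step. Warm-start estimates such as those of [20] involve condition numbers, and this one does not. Its cost can therefore be charged to the decrease of the merit function.

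All norms without subscripts are Euclidean or spectral. In the theorems, $O(\cdot)$ hides only absolute constants. Section 2 treats a fixed barrier parameter. Section 3 treats its reduction and verifies (1.3). Section 4 states the algorithm and proves the bounds, and Section 5 gives examples.

## 2. Analysis for a fixed $\mu$.

Assumption A is in force in this section. On the interior of $Y$ let

$$B(y)=-\sum_{i=1}^m\ln u_i-\frac\nu2\ln\big(r^2-\|y-\hat y\|^2\big)+\text{const}.\tag{2.1}$$

The constant is chosen so that $B$ vanishes at its minimizer $y^c$. For $\hat y=0$ this point is given by $u_i=r/\sqrt{3m+2}$ and $v=0$. In general it is determined by one scalar equation.

Write $\|h\|_y=(h^\top\nabla^2B(y)h)^{1/2}$, and let $\|\cdot\|_y^*$ be the dual norm. The weight $\nu/2$ in (2.1) gives $\nabla^2B\succeq(\nu/r^2)I$, and hence

$$\|b\|_y^*\le r\|b\|/\sqrt\nu.\tag{2.2}$$

The merit function is

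$$\Phi_\mu(x)=f(x)+h_\mu(G(x)),\qquad h_\mu(b)=\max_y\{y^\top b-\mu B(y)\}.\tag{2.3}$$

The function $B$ is a self-concordant barrier for $Y$ with parameter at most $\nu$. We use the following standard consequences [14, Sections 4.1 and 4.2].

F1. $\|\nabla B(y)\|_y^*\le\sqrt\nu$.

F2. If $\|h\|_y\le\tau<1$, then $y+h\in\operatorname{int}Y$ and
$$\|\nabla B(y+h)-\nabla B(y)-\nabla^2B(y)h\|^*_{y+h}\le\tau^2/(1-\tau)^2 .$$

F3. If $\|b/\mu-\nabla B(y)\|^*_y\le1/16$, then
$$h_\mu(b)\le y^\top b-\mu B(y)+\mu/256,\qquad \max_{y'\in Y}(y'-y)^\top b\le2\nu\mu .$$
If $b=\mu\nabla B(y)$, the last bound improves to $\nu\mu$.

A *model* is a triple $D=(a,b,A)$ with the same dimensions as $D(x)=(\nabla f(x),G(x),J(x))$. Given $D$ and $\mu$, put

$$d(y)=-\frac{a+A^\top y}\ell,\qquad \xi(y)=\frac{b+Ad(y)}\mu-\nabla B(y).\tag{2.4}$$

We call $y\in\operatorname{int}Y$ *centered* for $(D,\mu)$ if $\|\xi(y)\|_y^*\le1/16$. A *Newton step* for $(D,\mu)$ replaces $y$ by $y+\Delta y$, where

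$$\begin{bmatrix}\ell I&A^\top\\A&-\mu\nabla^2B(y)\end{bmatrix}\begin{bmatrix}d\\ \Delta y\end{bmatrix}=\begin{bmatrix}-a-A^\top y\\ \mu\nabla B(y)-b\end{bmatrix}.\tag{2.5}$$

These are the linear systems that we count.

To see the connection with [4, 5], let $\hat y=0$ and $\delta=\nu\mu/(r^2-\|y\|^2)$. The matrix $\mu\nabla^2B(y)$ is the sum of the usual barrier diagonal, the block $\delta I$ and a rank-one term. With slacks $w_i=\mu/u_i$, the equation $\xi(y)=0$ says that the linearized constraint residual $q=b+Ad+(w,0)$ equals $\delta y$. It follows that $\|q\|/r\le\delta\le\|q\|/r+\nu\mu/r^2$. Thus $\delta I$ is a smoothed Chen–Goldfarb block.

LEMMA 2.1. *Suppose that $\xi(y)=\xi_1+A\xi_2/\sqrt{\ell\mu}$ with $\|\xi_1\|_y^*+\|\xi_2\|\le1/5$. Then one Newton step from $y$ gives a point centered for $(D,\mu)$.*

*Proof.* Eliminating $d$ from (2.5) gives $(\nabla^2B(y)+AA^\top/(\ell\mu))\Delta y=\xi(y)$. Therefore
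$$\tau^2:=\|\Delta y\|_y^2+\frac{\|A^\top\Delta y\|^2}{\ell\mu}=\Delta y^\top\xi(y)\le\tau(\|\xi_1\|^*_y+\|\xi_2\|),$$
so $\tau\le1/5$. The same equation shows that
$$\xi(y+\Delta y)=\nabla B(y)+\nabla^2B(y)\Delta y-\nabla B(y+\Delta y).$$
Now apply F2. ∎

For the rest of this section, let $y$ be centered for $(D(x),\mu)$ and put

$$\Delta x=d(y)=-\nabla_x\mathcal L(x,y)/\ell,\qquad s=\|\Delta x\|\sqrt{\ell/\mu},\qquad\bar s=\max\{1,s\}.\tag{2.6}$$

LEMMA 2.2. *If $t\in[0,1]$ and the segment $[x,x+t\Delta x]$ lies in $\bar\Omega$, then*
$$\Phi_\mu(x+t\Delta x)\le\Phi_\mu(x)-t\mu\Big(\frac{s^2}2-\frac1{256}\Big).\tag{2.7}$$
*If $[x,x+\Delta x]\subset\bar\Omega$, then also*
$$\|\nabla_x\mathcal L(x+\Delta x,y)\|^2\le4s^2\ell\mu,\qquad\gamma(x+\Delta x,y)\le(2\nu+s^2)\mu.\tag{2.8}$$

*Proof.* Apply A1 to each $\mathcal L(\cdot,y')-\mu B(y')$ and maximize over $y'$. This gives
$$\Phi_\mu(x+t\Delta x)\le Q(t):=f(x)+t\nabla f(x)^\top\Delta x+h_\mu\big(G(x)+tJ(x)\Delta x\big)+\tfrac12t^2s^2\mu .$$
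The function $Q$ is convex and $Q(0)=\Phi_\mu(x)$. Since $\nabla_x\mathcal L(x,y)^\top\Delta x=-s^2\mu$, F3 gives
$$Q(1)\le\mathcal L(x,y)-\mu B(y)-\frac{s^2\mu}2+\frac\mu{256}\le\Phi_\mu(x)-\mu\Big(\frac{s^2}2-\frac1{256}\Big).$$
This proves (2.7).

The first bound in (2.8) follows from $\|\nabla_x\mathcal L(x+\Delta x,y)\|\le2\ell\|\Delta x\|$. For the second, note that $\gamma(x+\Delta x,y)=\max_{y'\in Y}(y'-y)^\top G(x+\Delta x)$. The vector $G(x+\Delta x)$ is within $s^2\mu/(2r)$ of $G(x)+J(x)\Delta x$, and $\|y'-y\|\le2r$. So F3 gives the bound. ∎

We must now recenter at $x+\Delta x$. Assume that $[x,x+\Delta x]\subset\bar\Omega$, and interpolate the two models:
$$D_t=(a_t,b_t,A_t)=(1-t)D(x)+tD(x+\Delta x),\qquad 0\le t\le1 .$$
Write $d_t$ and $\xi^t$ for the maps (2.4) of $(D_t,\mu)$. Put $P=\bar s\sqrt{\mu/\ell}$, so that $\|\Delta x\|\le P$ and $\mu\le\ell P^2$. By A1,

$$r\|A_1-A_0\|\le\ell P,\qquad r\|b_1-b_0-A_t\Delta x\|\le\tfrac12\ell P^2,\qquad\|d_{t'}(y')-d_t(y')\|\le|t'-t|P\tag{2.9}$$

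for all $t,t'\in[0,1]$ and $y'\in Y$. The middle inequality is Taylor's estimate for $t=0$ and $t=1$, and it follows for other $t$ by convexity.

The next lemma shows that the primal step stays short during the interpolation, although the multipliers may move far.

LEMMA 2.3. *If $y'$ is centered for $(D_t,\mu)$, then $\|d_t(y')\|\le5P$.*

*Proof.* Let $d=d_t(y')$. Apply the first inequality of F3 at $y'$, bounding $h_\mu$ from below by the value of its maximand at $y$. Do the same with the roles of the two points exchanged, and add. The barrier terms cancel, leaving
$$(y'-y)^\top(b_t+A_td-b_0-A_0\Delta x)\ge-\mu/128.\tag{2.10}$$
By (2.9),
$$b_t+A_td-b_0-A_0\Delta x=A_0\big(d-(1-t)\Delta x\big)+e,\qquad r\|e\|\le\tfrac12\ell P^2+\ell P\|d\|,$$
and
$$A_0^\top(y'-y)=\ell\big(\Delta x-d_0(y')\big)=\ell(e'-d),\qquad\|e'\|\le(1+t)P .$$
Since $\|y'-y\|\le2r$, the left side of (2.10) is at most
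$$\ell\big(-\|d\|^2+2P\|d\|+P^2\big)+\ell\big(P^2+2P\|d\|\big).$$
Hence $\|d\|^2\le4P\|d\|+3P^2$, which implies $\|d\|\le5P$. ∎

THEOREM 2.4. *Suppose that Assumption A holds, $y$ is centered for $(D(x),\mu)$, and $[x,x+\Delta x]\subset\bar\Omega$. Let*
$$N=\big\lceil16\bar s+44\bar s^2/\sqrt\nu\,\big\rceil.\tag{2.11}$$
*Starting from $y$, take one Newton step for each of $(D_{1/N},\mu),(D_{2/N},\mu),\dots,(D_1,\mu)$ in turn. The result is centered for $(D(x+\Delta x),\mu)$.*

*Proof.* Let $y'$ be centered for $(D_t,\mu)$, and let $t'=t+1/N\le1$. With all maps evaluated at $y'$,
$$\mu(\xi^{t'}-\xi^t)=\frac eN+A_{t'}\Big(\frac{\Delta x}N+d_{t'}-d_t\Big),\qquad e=(b_1-b_0-A_{t'}\Delta x)+(A_1-A_0)d_t .$$
By (2.9) and Lemma 2.3, $r\|e\|\le\frac{11}2\ell P^2=\frac{11}2\bar s^2\mu$. Set
$$\xi_1=\xi^t+\frac e{N\mu},\qquad\xi_2=\sqrt{\ell/\mu}\,\Big(\frac{\Delta x}N+d_{t'}-d_t\Big).$$
Then $\xi^{t'}=\xi_1+A_{t'}\xi_2/\sqrt{\ell\mu}$. From (2.2) and (2.9),
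$$\|\xi_1\|^*_{y'}+\|\xi_2\|\le\frac1{16}+\frac{11\bar s^2}{2N\sqrt\nu}+\frac{2\bar s}N\le\frac3{16}<\frac15 .$$
Lemma 2.1 and induction complete the proof. ∎

The first-order change in the model lies in the range of $A_{t'}$ and is absorbed by the block $\ell I$. The second-order change is absorbed by the block $\delta I$, through (2.2). No inverse of a constraint Jacobian is needed.

## 3. Analysis for the overall problem.

We first record the effect of reducing $\mu$ on centrality and on the merit function.

LEMMA 3.1. *Let $y$ be centered for $(D,\mu)$, and let $N=\lceil8\sqrt\nu\rceil$. Taking one Newton step for each of $(D,\mu/(1+i/N))$, $i=1,\dots,N$, gives a point centered for $(D,\mu/2)$.*

*Proof.* Each update multiplies the reciprocal of the barrier parameter by some $1+\tau$ with $0<\tau\le1/(8\sqrt\nu)$. It changes $\xi$ into $(1+\tau)\xi+\tau\nabla B$. By F1 and $\nu\ge2$, the dual norm of this vector is at most $(1+\tau)/16+1/8<1/5$. Apply Lemma 2.1 with $\xi_2=0$. ∎

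Let $y_\mu(x)$ attain the maximum in $h_\mu(G(x))$, and put $\beta_\mu(x)=B(y_\mu(x))\ge0$.

LEMMA 3.2. *Suppose that A3 holds, $x\in\bar\Omega$ and $\nu\mu\le\Gamma$. Then*

(i) $\Phi(x)-\nu\mu-\mu\beta_\mu(x)\le\Phi_\mu(x)\le\Phi(x)-\mu\beta_\mu(x)$;

(ii) $\beta_\mu(x)\le\beta_{\mu/2}(x)$ *and* $\beta_\mu(x)\le\nu\big(1+\ln(\Gamma/(\nu\mu))\big)$;

(iii) $\Phi_{\mu/2}(x)\le\Phi_\mu(x)+\frac\mu2\beta_{\mu/2}(x)$.

*Proof.* Part (i) follows from the last statement of F3. For (iii), evaluate the maximand that defines $\Phi_\mu(x)$ at $y_{\mu/2}(x)$.

For (ii), let $y(t)$ solve $\nabla B(y(t))=tG(x)$. Then $y(0)=y^c$ and $y(1/\mu)=y_\mu(x)$. Differentiating and using F1, (2.2) and A3, we obtain
$$0\le\frac d{dt}B(y(t))=t\big(\|G(x)\|^*_{y(t)}\big)^2\le\min\{t\Gamma^2/\nu,\ \nu/t\}.$$
Integrate, splitting the interval at $t=\nu/\Gamma$. ∎

We turn to the error bound (1.3). The first proposition uses standard arguments; compare [7].

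PROPOSITION 3.3. (i) *Suppose that $\mathcal L(\cdot,y)$ is convex for each $y\in Y$, as it is when (P) is a convex program. Suppose also that $\Phi$ attains its minimum $\Phi^*$ on a set $X^*$, and that $\Phi(x)-\Phi^*\ge\frac\sigma2\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\sigma>0$. Then (1.3) holds on $\Omega\times Y$ with*
$$\kappa=2\max\{1,\ell/\sigma\},\qquad C=2.\tag{3.1}$$

(ii) *Suppose that A1 holds on $\Re^n$ and that $\Phi^*=\inf\Phi$ is finite. Suppose also that, for some $\sigma>0$, the Polyak–Łojasiewicz inequality $2\sigma(\Phi(z)-\Phi^*)\le\|\zeta\|^2$ holds for all $z$ and all $\zeta\in\partial\Phi(z)$. Then (1.3) holds on $\Re^n\times Y$ with $\kappa=C=3+4\ell/\sigma$.*

*Proof.* Write $E=\Phi(x)-\Phi^*$. In case (i), convexity gives $\Phi^*\ge\mathcal L(x,y)-\|\nabla_x\mathcal L\|\operatorname{dist}(x,X^*)$. Hence
$$E\le\gamma+\|\nabla_x\mathcal L\|\sqrt{2E/\sigma}\le\gamma+E/2+\|\nabla_x\mathcal L\|^2/\sigma .$$

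In case (ii), the function $\Phi+\ell\|\cdot-x\|^2$ is strongly convex with modulus $\ell$. Let $z$ be its minimizer and $\Psi$ its minimum. Since $\Phi\ge\mathcal L(\cdot,y)$, A1 gives $\Psi\ge\mathcal L(x,y)-\|\nabla_x\mathcal L\|^2/(2\ell)$. Thus $\frac\ell2\|z-x\|^2\le\Phi(x)-\Psi\le\mathcal R$. Because $2\ell(x-z)\in\partial\Phi(z)$,
$$E=(\Phi(x)-\Psi)+\ell\|z-x\|^2+(\Phi(z)-\Phi^*)\le(1+2+4\ell/\sigma)\mathcal R.\qquad∎$$

Now let $(x^*,y^*)$ be a KKT pair of (P), and let $\mathcal B=\{i:c_i(x^*)=0\}$. For $\alpha>0$, let $\mathcal S=\{i:u^*_i\ge\alpha\}\subset\mathcal B$. For $b=(b',b'')\in\Re^{m+p}$, put
$$\pi(b)=\Big(\sum_{i\in\mathcal S}(b_i')^2+\sum_{i\in\mathcal B\setminus\mathcal S}\max\{b_i',0\}^2+\|b''\|^2\Big)^{1/2}.$$
This function is Lipschitz continuous with constant one.

PROPOSITION 3.4. *Let $\|y^*-\hat y\|\le r-\alpha$, and let the data be $C^2$ on $U=\{x:\|x-x^*\|\le R\}$. Let $M$ bound both $\|J\|$ and the Lipschitz constant of $J$ on $U$. Suppose that*
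$$h^\top\nabla^2_{xx}\mathcal L(x,y)h+\rho\,\pi(J(x)h)^2\ge\sigma\|h\|^2\qquad(x\in U,\ y\in Y,\ h\in\Re^n),\tag{3.2}$$
*where $\sigma>0$, $\rho\ge0$, $\rho M^2R^2\le\sigma$ and $4\rho MR\le\alpha$. Then $\Phi(x)\ge f(x^*)+\frac\sigma4\|x-x^*\|^2$ on $U$. Moreover, (1.3) holds on $U\times Y$ with $\Phi^*=f(x^*)$ and the constants (3.1).*

*Proof.* Let $e=x-x^*$, $E=\Phi(x)-f(x^*)$ and $\phi=\pi(G(x))=\pi(G(x)-G(x^*))$. Then $\phi\le MR$. For $x'\in[x^*,x]$ we have $\pi(J(x')e)\le\phi+M\|e\|^2/2$. So (3.2) and the bounds on $R$ give, for all $y\in Y$,
$$\tfrac12e^\top\nabla^2_{xx}\mathcal L(x',y)e\ge\tfrac\sigma4\|e\|^2-\rho\phi^2\ge\tfrac\sigma4\|e\|^2-\tfrac\alpha4\phi.\tag{3.3}$$

There is a vector $z$ with $\|z\|\le1$ and $z^\top G(x)=\phi$ whose inequality components outside $\mathcal S$ are nonnegative. Then $y^*+\alpha z\in Y$. Expanding $\mathcal L(\cdot,y^*)$ about $x^*$ and using (3.3), we get
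$$E\ge\mathcal L(x,y^*)-f(x^*)+\alpha\phi\ge\tfrac\sigma4\|e\|^2+\tfrac{3\alpha}4\phi .$$
This proves the growth estimate. Next, for $y\in Y$, expand $\mathcal L(\cdot,y)$ about $x$:
$$f(x^*)\ge\mathcal L(x^*,y)\ge\mathcal L(x,y)-\|\nabla_x\mathcal L\|\|e\|+\tfrac\sigma4\|e\|^2-\tfrac\alpha4\phi\ge\mathcal L(x,y)-\frac{\|\nabla_x\mathcal L\|^2}\sigma-\frac E3 .$$
Therefore $\frac23E\le\gamma+\|\nabla_x\mathcal L\|^2/\sigma$. ∎

The usual second-order sufficient condition at $(x^*,y^*)$ implies these hypotheses when $r$, $\alpha$ and $R$ are small and $\|\hat y-y^*\|\le r/2$. Indeed, for small $\alpha$ the zeros of $h\mapsto\pi(J(x^*)h)$ form the critical cone, and (3.2) follows by compactness and continuity.

The next result needs no multiplier estimate. It is a primal-dual counterpart, with explicit constants, of the consequences of quadratic growth found by Anitescu [1].

PROPOSITION 3.5. *Let $\hat y=0$ and $\|y^*\|<r$. Suppose that, near $x^*$, the data are $C^2$ and $\Phi(x)\ge f(x^*)+\frac\sigma2\|x-x^*\|^2$ with $\sigma>0$. Then (1.3) holds for all $x$ near $x^*$ and all $y\in Y$, with $\Phi^*=f(x^*)$ and the constants (3.1).*

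*Proof.* Define $e$ and $E$ as in the previous proof. If the claim fails, there is a sequence of pairs $(x,y)$ with $x\to x^*$, $y\in Y$ and
$$E>\|\nabla_x\mathcal L(x,y)\|^2/\sigma+2\gamma(x,y).\tag{3.4}$$
In particular $e\ne0$. Order symbols in this proof refer to that sequence.

Since $\mathcal L(x^*,y)\le f(x^*)$,
$$E\le\gamma+\|\nabla_x\mathcal L(x,y)\|\|e\|+O(\|e\|^2)\le E/2+\sqrt{\sigma E}\,\|e\|+O(\|e\|^2).$$
Hence $E=O(\|e\|^2)$. By (3.4), $\nabla_x\mathcal L(x,y)=O(\|e\|)$, and so $\nabla_x\mathcal L(x^*,y)=O(\|e\|)$ as well. The inequalities
$$\Phi(x)\ge f(x),\qquad\Phi(x)\ge\mathcal L(x,y^*)+(r-\|y^*\|)V(x)\tag{3.5}$$
now give $f(x)-f(x^*)\le O(\|e\|^2)$ and $V(x)=O(\|e\|^2)$. Thus $e$ violates the linear system
$$\nabla f(x^*)^\top h\le0,\qquad\nabla c_i(x^*)^\top h\ge0\ \ (i\in\mathcal B),\qquad\nabla g(x^*)^\top h=0\tag{3.6}$$
by $O(\|e\|^2)$. By Hoffman's theorem [13], the distance to the solution set of a consistent linear system is at most a constant times the violation. So (3.6) has a solution $h=e+O(\|e\|^2)$. Since $c_i(x^*)>0$ for $i\notin\mathcal B$, we eventually have
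$$\nabla_x\mathcal L(x^*,y)^\top e\le\sum_{i\notin\mathcal B}u_i|\nabla c_i(x^*)^\top h|+O(\|e\|^3)\le u^\top c(x^*)+O(\|e\|^3).$$

Also $\mathcal L(x^*,y)=f(x^*)-u^\top c(x^*)$. The trapezoidal rule therefore gives
$$\begin{aligned}\mathcal L(x,y)&=\mathcal L(x^*,y)+\tfrac12\big(\nabla_x\mathcal L(x,y)+\nabla_x\mathcal L(x^*,y)\big)^\top e+o(\|e\|^2)\\&\le f(x^*)+\tfrac12\|\nabla_x\mathcal L(x,y)\|\|e\|+o(\|e\|^2).\end{aligned}$$
Using (3.4) and $\sigma\|e\|^2\le2E$, we conclude that
$$E\le\gamma+\frac{\|\nabla_x\mathcal L(x,y)\|^2}{2\sigma}+\frac\sigma8\|e\|^2+o(\|e\|^2)\le\tfrac34E+o(E).$$
This is a contradiction. ∎

The growth hypothesis of Proposition 3.5 holds for large $r$ if each nonzero solution $h$ of (3.6) has *some* multiplier $y$ with $h^\top\nabla^2_{xx}\mathcal L(x^*,y)h>0$. By compactness, finitely many multipliers suffice. Let $r$ exceed their norms. If $\Phi(x)\le f(x^*)+o(\|e\|^2)$ along a sequence, then (3.5) shows that any limit of $e/\|e\|$ solves (3.6). The bound $\Phi\ge\mathcal L(\cdot,y)$ for the corresponding multiplier then gives a contradiction.

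## 4. Algorithm and convergence.

### 4.1. Algorithm.

Put
$$\Lambda=1+\ln(\Gamma/\eta),\qquad\mu_j=\frac{2^{-j}\eta}{30\nu\Lambda},\qquad\Lambda_j=5\Lambda+j .$$
Lemma 3.2(ii) and $\ln\Lambda\le\Lambda-1$ give
$$\beta_{\mu_j}(x)\le\nu\Lambda_j\qquad(x\in\bar\Omega).\tag{4.1}$$

**Algorithm 4.1.** Warm-started interior-point $\ell_2$-penalty method.

*Parameters:* $r,\hat y,\ell,\eta,\Gamma$, and $\theta\in[1,\nu]$.

*Step 0. Initialization.* Set $x\leftarrow x^0$ and $j\leftarrow0$. Choose $\mu\in[100\Gamma,200\Gamma)$ so that $\mu/\mu_0$ is a power of two. Take one Newton step from $y^c$ for $(D(x^0),\mu)$. Then apply Lemma 3.1 repeatedly until $\mu=\mu_0$. Call the resulting point $y$.

*Step 1. Primal step.* Compute $\Delta x$ and $s$ from (2.6) with $\mu=\mu_j$, and evaluate $D(x+\Delta x)$. If $s^2\le\theta$, record $(\bar x^j,\bar y^j)=(x+\Delta x,y)$.

*Step 2. Recentering.* Update $y$ by the Newton steps of Theorem 2.4. Set $x\leftarrow x+\Delta x$.

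*Step 3. Barrier update.* If $s^2\le\theta$, update $y$ by the Newton steps of Lemma 3.1 with $D=D(x)$, and set $j\leftarrow j+1$. Return to Step 1.

An *iteration* is one pass through Steps 1–3. It uses one evaluation of the first-order data. *Stage* $j$ consists of the iterations that begin with barrier parameter $\mu_j$. It starts at $\bar x^{j-1}$, where $\bar x^{-1}=x^0$, and ends at $\bar x^j$. The *primal path* is the polygon through the primal iterates.

PROPOSITION 4.1. *Under Assumption A, the primal path stays in $\Omega$, the point $y$ is centered at the start of every iteration, and every stage is finite. For each $i\ge0$, all points $x$ of the path from stage $i$ onward satisfy*
$$\Phi(x)\le\Phi(\bar x^{i-1})+3\nu\mu_i\Lambda_i.\tag{4.2}$$

*Proof.* In Step 0 we have $\nabla B(y^c)=0$. Take $\xi_1=G(x^0)/\mu$ and $\xi_2=\sqrt{\ell/\mu}\,d(y^c)$. By A3 and (2.2), their norms are at most $1/100$ and $1/10$. Lemmas 2.1 and 3.1 show that Step 0 ends at a centered point. By Theorem 2.4 and Lemma 3.1, centrality persists as long as the path stays in $\bar\Omega$.

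Let $x$ be a point of the path in stage $j\ge i$, and suppose that the path up to $x$ lies in $\bar\Omega$. By (2.7), only the last iteration of a stage $l$ can increase $\Phi_{\mu_l}$, and it does so by at most $\mu_l/256$. By Lemma 3.2 and (4.1), passing from $\mu_{l-1}$ to $\mu_l$ increases the merit function by at most $\nu\mu_l\Lambda_l$. The same results give $\Phi_{\mu_i}\le\Phi$ and $\Phi\le\Phi_{\mu_j}+\nu\mu_j(1+\Lambda_j)$ on $\bar\Omega$. Hence $\Phi(x)-\Phi(\bar x^{i-1})$ is at most
$$\sum_{l=i}^j\frac{\mu_l}{256}+\sum_{l=i+1}^j\nu\mu_l\Lambda_l+\nu\mu_j(1+\Lambda_j)\le\nu\mu_i(2\Lambda_i+4)\le3\nu\mu_i\Lambda_i.\tag{4.3}$$

For $i=0$ the last expression equals $\eta/2$. On the boundary of $\Omega$ we have $\Phi=\Phi(x^0)+\eta$, so the path cannot reach that boundary. Finally, $\Phi_{\mu_j}$ is bounded below on $\Omega$, and each iteration with $s^2>\theta$ lowers it by at least $\mu_j/4$. Every stage is therefore finite. ∎

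By (2.8) and $\theta\le\nu$, the recorded pairs satisfy
$$\|\nabla_x\mathcal L(\bar x^j,\bar y^j)\|^2\le4\theta\ell\mu_j,\qquad\gamma(\bar x^j,\bar y^j)\le3\nu\mu_j,\qquad\mathcal R(\bar x^j,\bar y^j)\le2^{-j}\eta.\tag{4.4}$$
Step 0 takes $O(\sqrt\nu\ln(\nu\Gamma/\eta))$ Newton steps. We charge the work of stage $j$ to the nonnegative quantity
$$W_j=\Phi_{\mu_j}(\bar x^{j-1})-\Phi_{\mu_j}(\bar x^j)+\mu_j/256 .$$

LEMMA 4.2. *Under Assumption A, stage $j$ takes at most*
$$1+\frac{4W_j}{\theta\mu_j}\ \text{ iterations}\qquad\text{and}\qquad70\sqrt\nu+\frac{244\,W_j}{\sqrt\theta\,\mu_j}\ \text{ Newton steps.}$$
*Moreover, $\sum_{j\ge0}W_j\le2\eta$.*

*Proof.* All iterations of the stage except the last have $s^2>\theta\ge1$. By (2.7), the sum of $s^2$ over these iterations is at most $4W_j/\mu_j$. This bounds their number. For each of them, (2.11) and $\theta\le\nu$ give $N\le61s^2/\sqrt\theta$. The last iteration has $\bar s^2\le\nu$. It takes at most $61\sqrt\nu$ Newton steps in Step 2 and $9\sqrt\nu$ in Step 3.

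Telescoping with Lemma 3.2 shows that $\sum_{l\le j}W_l$ is at most $\Phi(x^0)-\Phi(\bar x^j)$ plus the left side of (4.3) with $i=0$. By A2, this total is at most $\eta+\eta/2$. ∎

### 4.2. Global convergence.

The first bound needs no growth condition.

THEOREM 4.3. *Suppose that Assumption A holds and $0<\epsilon_1^2/\ell\le\epsilon_2\le\eta/\Lambda$. Put $K=\ell\eta/\epsilon_1^2$ and $\theta=\max\{1,\nu\epsilon_1^2/(\ell\epsilon_2)\}$. Then Algorithm 4.1 records a pair with $\|\nabla_x\mathcal L\|\le\epsilon_1$ and $\gamma\le\epsilon_2$ within $O(K)$ iterations and*
$$O\Big(K+\sqrt{\nu K\eta/\epsilon_2}+\sqrt\nu\,\ln\frac{\nu K\Gamma}\eta\Big)$$
*Newton steps.*

*Proof.* The hypotheses give $\theta\le\nu$ and $K\ge1$. Let $\bar\mu=\epsilon_1^2/(30\theta\ell)$. Then $\nu\bar\mu\le\epsilon_2/30$, so $\bar\mu\le\mu_0$. Choose $T$ with $\bar\mu/2<\mu_T\le\bar\mu$. By (4.4), the pair $(\bar x^T,\bar y^T)$ meets both tolerances. Also $T\le1+\log_2K$ and
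$$\sum_{j\le T}W_j/\mu_j\le4\eta/\bar\mu=120\,\theta K .$$
Lemma 4.2 gives $O(K)$ iterations and $O(\sqrt\theta K+\sqrt\nu(T+1))$ Newton steps. Finally, $\sqrt\theta K\le K+\sqrt{\nu K\eta/\epsilon_2}$. Adding the cost of Step 0 completes the proof. ∎

For $\hat y=0$, the output has the interpretations familiar from [4]. If $\|y\|\le r/2$, it is an approximate KKT pair. Otherwise $\tilde y=y/r$ satisfies
$$\tfrac12<\|\tilde y\|\le1,\qquad\|J(x)^\top\tilde y\|\le(\|\nabla f(x)\|+\epsilon_1)/r,\qquad\tilde y^\top G(x)\ge V(x)-\epsilon_2/r .$$
When these error terms are small, they are approximate conditions for a singular Fritz John point or for an infeasible stationary point of $V$.

### 4.3. Linear convergence.

We can now prove the main result.

THEOREM 4.4. *Suppose that Assumption A holds and that (1.3) holds on $\Omega\times Y$. Let $0<\epsilon\le\eta$ and $L=\ln(\nu\Gamma/\epsilon)$. For every $\theta\in[1,\nu]$, Algorithm 4.1 records a pair with $\mathcal R\le\epsilon$, and hence $\Phi-\Phi^*\le\kappa\epsilon$, within*
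$$O\big((\kappa+C\nu/\theta)L\big)\ \text{ iterations}\qquad\text{and}\qquad O\big((\kappa\sqrt\theta+C\nu/\sqrt\theta)L\big)\ \text{ Newton steps.}$$
*For $\theta=\max\{1,C\nu/\kappa\}$, these bounds are $O(\kappa L)$ and $O\big((\kappa+\sqrt{C\kappa\nu})L\big)$.*

*Proof.* By (4.4), it suffices to complete stage $T=\lceil\log_2(\eta/\epsilon)\rceil$. For $j\ge1$, (1.3) and (4.4) give
$$\Phi(\bar x^{j-1})-\Phi(\bar x^j)\le\Phi(\bar x^{j-1})-\Phi^*\le(8\kappa\theta+6C\nu)\mu_j .$$
Put $\bar\beta_j=\beta_{\mu_j}(\bar x^j)$. By Lemma 3.2(ii), $\beta_{\mu_j}(\bar x^{j-1})\ge\bar\beta_{j-1}$. Lemma 3.2(i) then yields
$$W_j/\mu_j\le8\kappa\theta+6C\nu+2\nu+\bar\beta_j-\bar\beta_{j-1}.\tag{4.5}$$

The barrier values telescope, which avoids a second logarithm. We have $\bar\beta_0\ge0$, $\bar\beta_T\le\nu(5\Lambda+T)$ and $W_0/\mu_0\le60\nu\Lambda$. Therefore
$$\sum_{j=0}^TW_j/\mu_j\le(8\kappa\theta+9C\nu)T+65\nu\Lambda=O\big((\kappa\theta+C\nu)L\big).$$
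Apply Lemma 4.2, add the cost of Step 0, and use $\sqrt\nu\le\nu/\sqrt\theta$. ∎

Knowledge of $\kappa$ and $C$ is needed only to choose the best $\theta$. The choice $\theta=\nu$ always gives $O(\kappa\sqrt\nu L)$ Newton steps, and $\theta=1$ gives $O((\kappa+C\nu)L)$. In their dependence on $\epsilon$ and $\kappa$, the evaluation counts of Theorems 4.3 and 4.4 have the order of the known lower bounds for deterministic first-order methods without constraints [2, 21].

Proposition 3.3 makes Theorem 4.4 a global result in the convex and Polyak–Łojasiewicz cases. Propositions 3.4 and 3.5 give the following local results.

COROLLARY 4.5. *Under the hypotheses of Proposition 3.4, let $x^0\in U$ and $\Phi(x^0)-f(x^*)\le\eta\le\sigma R^2/8$. Let A1 and A3 hold on $U$, take $\kappa$ from (3.1), and set $\theta=\max\{1,2\nu/\kappa\}$. Then, for $0<\epsilon\le\eta$, Algorithm 4.1 records a pair with*
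$$\mathcal R\le\epsilon,\qquad\|x-x^*\|^2\le4\kappa\epsilon/\sigma$$
*within $O\big((\kappa+\sqrt{\kappa\nu})\ln(\nu\Gamma/\epsilon)\big)$ Newton steps.*

*Proof.* On the boundary of $U$ we have $\Phi\ge f(x^*)+\sigma R^2/4\ge\Phi(x^0)+\eta$. Hence $\Omega\subset U$, and A2 holds. Apply Theorem 4.4 and the growth estimate of Proposition 3.4. ∎

COROLLARY 4.6. *Suppose that Assumption A holds and that $\{\bar x^j\}$ has a limit point $x^*$ satisfying the hypotheses of Proposition 3.5. Then the primal iterates converge to $x^*$. The counts of Theorem 4.4 for reaching $\mathcal R\le\epsilon$ hold with the constants (3.1), up to an additive term independent of $\epsilon$.*

*Proof.* Fix a small $R>0$. Since $\mu_i\Lambda_i\to0$, there is an index $i$ with $\|\bar x^{i-1}-x^*\|<R$ and
$$\Phi(\bar x^{i-1})+3\nu\mu_i\Lambda_i<f(x^*)+\sigma R^2/2 .$$
By (4.2) and quadratic growth, the later path cannot reach the sphere of radius $R$ about $x^*$. This proves convergence. By Proposition 3.5, (4.5) then holds for all large $j$. Sum it as before. The earlier stages have finite total cost. ∎

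## 5. Examples and conclusion.

The first example shows that Theorem 4.4 contains the classical bound for projection onto a polyhedron.

*Example 1.* Let $f(x)=\frac12\|x-a\|^2$ and $\hat y=0$. Let the constraints be arbitrary, except that $J$ has Lipschitz constant at most $1/(2r)$. Every $\mathcal L(\cdot,y)$ with $y\in Y$ is strongly convex with modulus $1/2$. Proposition 3.3(i) applies with $\ell=3/2$, $\sigma=1/2$ and $\kappa=6$. The cost is $O(\sqrt\nu\ln(\nu\Gamma/\epsilon))$ Newton steps. The feasible set may be nonconvex, and the constraint gradients may be arbitrarily close to dependent.

The second example is of the kind studied in [1].

*Example 2.* Minimize $x_3$ subject to the four constraints
$$x_3\pm(x_1^2-x_2^2)\ge0,\qquad x_3\pm2x_1x_2\ge0 .$$
At the origin, the multipliers form the unit simplex and the critical cone is the plane $h_3=0$. Every Lagrangian Hessian has trace zero on this plane, so no multiplier satisfies the usual second-order sufficient condition. However, each nonzero critical direction has positive curvature for some vertex of the simplex. Proposition 3.5 therefore applies for every $r>1$.

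The last example shows that the neighborhood in Proposition 3.5 cannot be bounded below in terms of $\ell$ and $\sigma$.

*Example 3.* Minimize $x^2$ subject to $x(x-\tau)=0$, and take $r=4$. The function $\Phi(x)=x^2+4|x^2-\tau x|$ grows quadratically from the origin, with constants independent of $\tau>0$. It has a second local minimizer at $x=\tau$.

We have shown that the square-root complexity of path following extends to nonconvex, degenerate programs whose penalty function satisfies (1.3). The $\ell_2$-penalty supplies the regularization that makes the warm starts possible. Algorithm 4.1 is a short-step method with a fixed penalty parameter, and it uses the constants of Assumption A. We have not tested it numerically, and the bounds are not claimed for the line-search methods of [4, 5].
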